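\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\1}{\mathds{1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\rank}{rank}

\title{One-Layer ReLU Generators Need Deep Discriminators}
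\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the Discriminators needed to tell apart one-layer
Generators $z\mapsto\ReLU(Wz)$ in $d$ dimensions. Kontonis, Liu and Tzamos
train such Generators against a shallow Discriminator that discards every
sample outside the region where the activation is invertible. We show that, in
the worst case, no shallow Discriminator can make use of the discarded samples.

Our main result is unconditional. A random ReLU layer has arbitrarily small
perturbations that are at total variation distance $1-2^{-\Omega(d)}$ from it,
but on which all constant-depth networks of size $2^{c\sqrt d}$, with piecewise
polynomial activations and unbounded real weights, have advantage
$2^{-\Omega(d)}$. When the invertible region has mass $\alpha$, the best shallow
advantage can be as small as $\alpha+o(1)$, which truncation already attains.

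We also determine the depth at which polynomial size detects these
perturbations for every Generator. It is $\widetilde\Theta(d)$ with ReLU units
and $(1+o(1))\log_2 d$ with quadratic units. For polynomially conditioned
Generators we prove a constant-depth lower bound assuming $\TC\ne\NC$.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}

A Generative Adversarial Network (GAN) \cite{GPM14} fits a Generator
distribution $\mathcal G$ to a target $\mathcal T$ through the game
\begin{equation}\label{eq:game}
\min_{\mathcal G}\ \max_{D\in\DD}\ \E_{y\sim\mathcal T}\ln D(y)
+\E_{y\sim\mathcal G}\ln(1-D(y)).
\end{equation}
The game registers a difference between two distributions only if some
Discriminator in $\DD$ detects it. A learning guarantee therefore starts with a
class $\DD$ that is strong enough for the Generators at hand.

Kontonis, Liu and Tzamos \cite{KLT20} study learning in total variation for
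Generators $\phi(Wz)$ with Gaussian $z$. They assume that $\phi$ is invertible
on a set of mass $\alpha=\Omega(1)$. Their Discriminator inverts the samples
from this set and applies a quadratic layer and a sigmoid. On all other samples
it answers $1/2$. For ReLU the set is the positive orthant, and the assumption
is strong: the orthant has mass $2^{-d}$ when $W=I$.

They motivate this design by noting that the optimal ReLU Discriminator has a
separate case for each of the $2^d$ supports, and they suggest that it is hard
to express in low depth. The number of cases does not prove this, since one
hidden layer of $d$ ReLUs already has $2^d$ regions. Moreover, a useful
Discriminator need not resemble the optimal one. We ask whether a better shallow
Discriminator could use the discarded samples and so remove the assumption.

\subsection{Our Contribution}

We answer this question in the negative, and we find how much depth is required.

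\paragraph{Model.}
For $W\in\R^{d\times r}$ with $r\le d$, let $p(W)$ be the law of $\ReLU(Wz)$,
where $z$ is a standard Gaussian vector. We pad $W$ with zero columns and regard
it as a $d\times d$ matrix. For a class $\DD$ of functions $\R^d\to[0,1]$, the
\emph{advantage} is
\[
\Adv_\DD(W_1,W_2)=\sup_{D\in\DD}\Big|\E_{p(W_1)}D-\E_{p(W_2)}D\Big| .
\]
If $\DD$ is unrestricted, this is the total variation distance. We say that
$\DD$ is \emph{$\eta$-blind at $W$} if $\Adv_\DD(W_1,W_2)\le\eta$ for all
$W_1,W_2$ in some neighborhood of $W$ in $\R^{d\times d}$.

Our bounds depend only on the number of real parameters of the Discriminator
and on the degree of the comparisons that it makes.

\begin{definition}[Discriminator Complexity]\label{def:complexity}
A class $\DD$ has complexity $(s,\Delta)$, where $s,\Delta\ge1$, if there is a
finite set $\FF\subset\Q[\theta_1,\dots,\theta_s,y_1,\dots,y_d]$ of polynomials
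of total degree at most $\Delta$ with the following property. For every
$D\in\DD$ and $t\in\R$ there is a $\theta\in\R^s$ such that $\1\{D(y)>t\}$ is a
function of the signs of $F(\theta,y)$, $F\in\FF$.
\end{definition}

Networks with $L$ hidden layers, $s$ real parameters and a monotone output map
have complexity $(s+1,2L+2)$ if their activations are piecewise linear. They
have complexity $(s+1,4\ell^L)$ if the pieces have degree at most $\ell\ge2$
(Lemma~\ref{lem:networks}). The ReLU Discriminator of \cite{KLT20} has
complexity $(d^2+2,3)$. We place no bound on the weights or on the Lipschitz
constant.

Our main result concerns a typical Generator.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1/2)$ there is a $c>0$ such that the following holds for
large $d$. Let $r=\lfloor\gamma d\rfloor$, and let $W\in\R^{d\times r}$ have
independent standard Gaussian entries. With probability at least $1-2^{-cd}$,
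\begin{enumerate}[label=(\alph*),nosep]
\item $\dtv(p(W),p(W'))\ge1-2^{-cd}$ for every invertible $W'\in\R^{d\times d}$;
\item every class of complexity $(s,\Delta)$ with
$\Delta\log_2(sd)\le c\sqrt d$ is $2^{-cd}$-blind at $W$.
\end{enumerate}
\end{theorem}

Thus Discriminators of any constant depth need size $2^{\Omega(\sqrt d)}$. The
activation is what causes this. Without it, the two-neuron network $|a^Ty|$,
with $a\neq0$ and $a^TW=0$, separates $W$ perfectly from every invertible $W'$.

Since $\ln x\le x-1$, the inner maximum in \eqref{eq:game} is at most
$-\ln4+2\Adv_\DD$. The constant Discriminator $1/2$ attains $-\ln4$ against any
Generator. So if the target is $p(W)$, every invertible $W'$ near $W$ minimizes
the population objective globally up to $2^{1-cd}$, although $p(W')$ is almost
disjoint from the target.

The next theorem shows that the truncation in \cite{KLT20} loses nothing in the
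worst case.

\begin{theorem}[Optimality of Truncation]\label{thm:alpha}
For every $\alpha\in(0,1/2)$ and $\eps>0$ there is a $c>0$ such that the
following holds for large $d$. If $\DD$ has complexity $(s,\Delta)$ with
$\Delta\log_2(sd)\le d^c$, then there are invertible $W_1,W_2\in\R^{d\times d}$,
each giving the positive orthant mass at least $\alpha$, such that
\[
\dtv(p(W_1),p(W_2))\ge\tfrac12-\eps
\qquad\text{and}\qquad
\Adv_\DD(W_1,W_2)\le\alpha+\eps .
\]
On the same pair, the Discriminator of \cite{KLT20} has advantage at least
$\alpha$.
\end{theorem}

Depth removes the obstruction. Let $S$ be the support of a sample from $p(W)$,
and let $W_S$ consist of the corresponding rows. Define the \emph{singular mass}
$\nu(W)=\Pr[\rank W_S<|S|]$. It is a lower bound on $\dtv(p(W),p(W'))$ for every
invertible $W'$ (Fact~\ref{fact:singular}).

\begin{theorem}[The Required Depth]\label{thm:depth}\leavevmode
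\begin{enumerate}[label=(\alph*),nosep]
\item For every large even $d$ there is a $W$ with $\nu(W)\ge1-2^{-d/5}$ at
which every class of complexity $(s,\Delta)$ with $\Delta\log_2(sd)\le d/40$ is
$2^{-d/5}$-blind.
\item Let $\DD$ be the class of ReLU networks of depth $O(d)$, or of networks
with ReLU and square units of depth $\log_2d+O(1)$, of a suitable size
$\poly(d)$. For every $W$ with nonzero rows and every $\eps>0$, all invertible
$W'$ close enough to $W$ satisfy $\Adv_\DD(W,W')\ge\nu(W)-\eps$.
\end{enumerate}
\end{theorem}

At polynomial size, part (a) forces depth $\Omega(d/\log d)$ for piecewise
linear networks, and depth $\log_2d-\log_2\log_2d-O(1)$ for piecewise quadratic
networks. Part (b) nearly matches both bounds.

The neighborhoods in these theorems come from a compactness argument. They
depend on $\DD$, we give no bound on their radius, and the matrices in them are
nearly singular. Some ill-conditioning is needed, because statistics of one or
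two coordinates determine $p(W)$ with a loss polynomial in $d$ and the condition
number \cite{WDS19}. Our last theorem shows that, under a standard conjecture on
nonuniform circuits, polynomial conditioning is already enough.

\begin{theorem}[Polynomially Conditioned Generators]\label{thm:poly}
Assume $\TC\ne\NC$. For every $a\ge1$ and $\eps>0$ there is an explicit sequence
of pairs $W_0,W_1\in\R^{d\times d}$, with singular values in $[1,d^{O(a)}]$ and
$\dtv(p(W_0),p(W_1))\ge1-\eps$, with the following property. Every family of
piecewise quadratic networks of constant depth and polynomial size has advantage
less than $d^{-a}$ on infinitely many of the pairs.
\end{theorem}

For these pairs the assumption is also necessary (Remark~\ref{rem:necessary}).
We do not know whether $\sqrt d$ can be replaced by $d$ in
Theorem~\ref{thm:main}, and our proofs do not cover sigmoid units in hidden
layers.

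\subsection{Related Work}

The closest work is \cite{KLT20}. We take the model and the question from it,
and we do not use its convergence analysis. Wu, Dimakis and Sanghavi
\cite{WDS19} learn one-layer ReLU Generators from
$\widetilde O(\kappa^2d^2/\eps^2)$ samples, where $\kappa$ is the condition
number of $WW^T$. Lei et al.\ \cite{LLDD20} train one-layer Generators against
quadratic Discriminators.

On the positive side, Bai, Ma and Risteski \cite{BMR19} show that for invertible
Generators, a tailored Discriminator with at most two more layers controls the
KL divergence. Theorem~\ref{thm:main} rules out a piecewise polynomial analogue
for a single ReLU layer. Arjovsky and Bottou \cite{AB17} prove that perfect
Discriminators exist for distributions on low-dimensional sets that are not
aligned. Our results bound how large such Discriminators must be.

On the negative side, Arora et al.\ \cite{AGL17} fool a bounded class using
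distributions whose description grows with the capacity of the class. Our
Generators have $d^2$ parameters, while the Discriminator may have
$2^{\Omega(\sqrt d)}$. Chen, Li, Li and Meka \cite{CLLM22} assume local
pseudorandom generators and construct constant-depth Generators that fool all
polynomial-size Discriminators. Their separation is in Wasserstein distance,
which is a stronger conclusion, but it needs hidden layers and a cryptographic
assumption. To our knowledge, no superpolynomial lower bound against
constant-depth Discriminators was known for one-layer ReLU Generators.

Unconditional depth separations for specially constructed functions go back to
Telgarsky \cite{Tel16}. Recent ones are due to Safran \cite{Saf26} and to
Krishnan and Mossel \cite{KM26}. Like Theorem~\ref{thm:main}, they use very high
precision or very large scales. Vardi et al.\ \cite{VRPS21} show that
unconditional bounds for polynomially Lipschitz, efficiently computable
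functions would settle open problems about threshold circuits.

We use several known ideas. Measuring real constants by the rational dimension
of their products is due to Shoup and Smolensky \cite{SS97}, and Maass
\cite{Maa97} linearizes network weights in a similar way. The description of
networks by polynomials is standard \cite{BMM98}. Lemma~\ref{lem:expansion}
adapts the entropy proof of the edge-isoperimetric inequality, and
Lemma~\ref{lem:containers} uses the encoding method of Kleitman and Winston
\cite{KW82}. Theorem~\ref{thm:poly} builds on Barrington's theorem \cite{Bar89}
and Kilian's randomization \cite{Kil88}.

\section{Preliminaries and Notation}

We write $S(z)=\{j:(Wz)_j>0\}$ for the support of a sample, and $\pi_j$ for the
projection onto coordinate $j$. A \emph{rational space} is a finite-dimensional
$\Q$-linear subspace of $\R$ or $\R^n$, and $\dim$ always means dimension over
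$\Q$. A matrix is \emph{generic} if its entries are algebraically independent
over $\Q$. Almost every matrix is generic. When we call $W$ generic, we refer to
its $d\times r$ entries before padding.

A \emph{dependency} of $W$ is a vector $a$ with $a^TW=0$. For a rational space
$V\subset\R$, let
\[
\BB(V)=\{S\subseteq[d]:\text{ some nonzero dependency }a\in V^d
\text{ is supported in }S\}.
\]

\begin{fact}\label{fact:singular}
If $W'$ is invertible, then $\dtv(p(W),p(W'))\ge\nu(W)\ge\Pr[|S(z)|>r]$.
\end{fact}
\begin{proof}
Consider the set of $y$ whose support $S$ has $\rank W_S<|S|$ and for which
$y_S$ lies in the column space of $W_S$. It has mass $\nu(W)$ under $p(W)$. It
has mass zero under $p(W')$, because each $(W'z)_S$ has a density.
\end{proof}

\paragraph{Leading terms.}
Let $G$ be a generic matrix. Any finite set of real numbers lies in a free
module $\bigoplus_i\Q[G]\beta_i\subset\R$. To see this, take a basis of their
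span over the field $\Q(G)$ and divide it by a common denominator. A \emph{term}
is a monomial in the entries of $G$ times some $\beta_i$. We order terms first
by $i$, and then lexicographically with $G_{11}>G_{12}>\dots>G_{21}>\cdots$. For
a nonzero element $x$ of the module, $\LT(x)$ is its largest term. We use two
standard properties.
\begin{enumerate}[label=(L\arabic*),nosep]
\item For nonzero $f\in\Q[G]$, $\LT(fx)$ is the leading monomial of $f$ times
$\LT(x)$.
\item The nonzero elements of a rational space $V$ in the module have exactly
$\dim V$ distinct leading terms. This follows by Gaussian elimination.
\end{enumerate}

\section{Technical Overview}
\subsection{What a Discriminator Must Compute}

The samples of $p(W)$ with support $S$ lie in the column space of $W_S$. A
perturbation of $W$ moves them slightly off this space. To notice the change, a
Discriminator needs a decision boundary that nearly contains the space, and the
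normal of such a boundary is close to a dependency supported in $S$. For generic
$W$ every nonzero dependency involves more than $r$ coordinates, so it serves
very few supports. The Discriminator must therefore assemble many different
dependencies from the same $s$ parameters.

Three things prevent a direct use of the argument of \cite{SS97}, which concerns
the exact computation of a prescribed linear map. The boundary need only be
approximately correct. Its normal can be rescaled by a different real number for
each $S$. Finally, $S$ typically supports $\Omega(d)$ independent dependencies,
and the Discriminator may use whichever combination is cheapest.

\subsection{Roadmap of the Proof}

We first let the perturbation tend to zero. The weights may diverge at many
different rates, but the normalized boundaries converge to boundaries with
coefficients in one rational space $V$ of dimension $(sd)^{O(\Delta)}$. The
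limiting advantage is then at most $\Pr[S(z)\in\BB(V)]$
(Proposition~\ref{prop:reduction}).

To handle the free choice of scale and of dependency, we study the rational
space of all dependencies with entries in $V$. Our main structural result,
Lemma~\ref{lem:expansion}, says that such a space has large coordinate
projections. Setting a well-chosen coordinate to zero therefore removes an
$\Omega(1/\lambda)$ fraction of its dimension, where $\lambda=\log_2(d\dim V)$.
After $O(\lambda^2)$ such steps nothing is left. Hence a support in $\BB(V)$
must contain almost all of a long, adaptively chosen list of coordinates
(Lemma~\ref{lem:containers}). This is exponentially unlikely when
$\lambda^2\ll d$.

\section{Lower Bound for Shallow Discriminators}

Throughout, $d\ge2$. For a class of complexity $(s,\Delta)$ we put
\[
m=(sd)^{4\Delta},\qquad \lambda=\log_2(md)\le5\Delta\log_2(sd).
\]

\subsection{From Discriminators to Dependencies}

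\begin{proposition}\label{prop:reduction}
Let $W\in\R^{d\times r}$ have nonzero rows, and let $\DD$ have complexity
$(s,\Delta)$. If $\Pr[S(z)\in\BB(V)]<\eta$ for every rational space $V\subset\R$
with $\dim V\le m$, then $\DD$ is $\eta$-blind at $W$.
\end{proposition}

The following lemma deals with unbounded weights.

\begin{lemma}[Limits Preserve Dimension]\label{lem:limit}
For every sequence $\mu_n\in\R^k$ there are a subsequence and a rational space
$V_0\subset\R$ with $\dim V_0\le k$ such that the following holds along the
subsequence. For all $q_1,\dots,q_t\in\Q^k$, the vectors
$(\langle q_j,\mu_n\rangle)_{j\le t}$ either are all zero, or converge after
positive rescaling to a nonzero vector in $V_0^t$.
\end{lemma}
\begin{proof}
We construct a flag $\Q^k=E_0\supsetneq E_1\supsetneq\cdots$. Given $E_i$, fix a
basis of it. Let $c_{i,n}$ be the maximum of $|\langle q,\mu_n\rangle|$ over
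this basis, or zero if $E_i=0$. If $c_{i,n}=0$ for infinitely many $n$, pass to
those $n$ and stop. Otherwise pass to a subsequence on which $c_{i,n}>0$ and
\[
\Lambda_i(q)=\lim_n\langle q,\mu_n\rangle/c_{i,n}
\]
exists for all $q\in E_i$. The map $\Lambda_i:E_i\to\R$ is $\Q$-linear and
nonzero. Set $E_{i+1}=\ker\Lambda_i$.

The space $V_0=\sum_i\Lambda_i(E_i)$ has dimension at most
$\sum_i(\dim E_i-\dim E_{i+1})\le k$. Given $q_1,\dots,q_t$, take the last $E_i$
that contains all of them. If the construction stopped there, the vectors are
zero. Otherwise, divided by $c_{i,n}$, they converge to
$(\Lambda_i(q_j))_{j\le t}\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Suppose that $\DD$ is not $\eta$-blind. Then there are matrices
$W_{1,n},W_{2,n}\to W$ and functions $D_n\in\DD$ with advantage greater than
$\eta$. Since $D_n=\int_0^1\1\{D_n>t\}\,dt$, some test $\1\{D_n>t_n\}$ also has
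advantage greater than $\eta$. Let $\theta_n$ be its parameter from
Definition~\ref{def:complexity}.

Apply Lemma~\ref{lem:limit} to the vector $\mu_n$ of all monomials of degree at
most $\Delta$ in $\theta_n$. Let $V$ be the rational span of the products of
elements of $V_0$ with monomials of degree at most $\Delta$ in the entries of
$W$. Then
\[
\dim V\le(s+1)^\Delta(d^2+1)^\Delta\le m .
\]

Fix $F\in\FF$ and $S\notin\BB(V)$. Let $F_n$ be the polynomial in $y$ obtained
from $F(\theta_n,y)$ by setting $y_j=0$ for $j\notin S$. Its coefficients are
fixed rational linear forms in $\mu_n$. So either $F_n=0$ for all $n$, or
positive multiples of $F_n$ converge to a nonzero polynomial $f$ in $y_S$ with
coefficients in $V_0$.

In the second case, we claim that $f(Wz)$ is not the zero polynomial in $z$.
Suppose that it is. Some partial derivative of $f$ is a nonzero constant, so we
can choose a derivative of least order that does not vanish on the range of $W$.
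It has the form $\partial_jg$, where $g$ is $f$ or a derivative of $f$, and
$g(Wz)\equiv0$. Choose $z_0\in\Q^r$ with $\partial_jg(Wz_0)\ne0$, and put
$a=\nabla g(Wz_0)$. This vector is nonzero, is supported in $S$, and has entries
in $V$. Differentiating $g(Wz)\equiv0$ gives $a^TW=0$. This contradicts
$S\notin\BB(V)$ and proves the claim.

Now couple the two Generators by setting $y_{i,n}=\ReLU(W_{i,n}z)$. For almost
every $z$, no coordinate of $Wz$ is zero. Then both $y_{1,n}$ and $y_{2,n}$ have
support $S(z)$ for large $n$, and both converge to $\ReLU(Wz)$. By the claim,
for almost every $z$ with $S(z)\notin\BB(V)$, each of the finitely many limits
$f$ belonging to $S(z)$ is nonzero at this point. For such $z$ and large $n$,
every $F(\theta_n,\cdot)$ has the same sign at $y_{1,n}$ and at $y_{2,n}$, so the
test gives the same answer. By dominated convergence, the limit superior of the
advantage is at most $\Pr[S(z)\in\BB(V)]<\eta$. This is a contradiction.
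\end{proof}

\subsection{Rational Spaces of Dependencies}

\begin{lemma}[Large Projections]\label{lem:expansion}
Let $G\in\R^{n\times k}$ be generic, and let $\RR\ne0$ be a rational space of
dependencies of $G$. Then $N=\sum_j\dim\pi_j(\RR)$ satisfies
\[
N\log_2N\ge2k\dim\RR .
\]
\end{lemma}
\begin{proof}
Write $V_j=\pi_j(\RR)$, and take leading terms in a free $\Q[G]$-module that
contains every $V_j$. By (L2), the set
\[
X=\{(j,u):u\text{ is the leading term of a nonzero element of }V_j\}
\]
has $N$ elements. For each column $l$, let $\mathcal P_l$ be the partition of
$X$ according to the term $G_{jl}u$.

Consider the map $\bigoplus_jV_j\to\R$ given by $a\mapsto\sum_jG_{jl}a_j$. Its
kernel contains $\RR$, so its image has dimension at most $N-\dim\RR$. By (L1),
each $G_{jl}u$ with $(j,u)\in X$ is the leading term of an element of the image.
Therefore (L2) gives
\begin{equation}\label{eq:defect}
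\sum_{C\in\mathcal P_l}(|C|-1)=N-|\mathcal P_l|\ge\dim\RR .
\end{equation}

Draw $(j,u)$ uniformly from $X$. Let $C_l$ be its class in $\mathcal P_l$, and
let $\chi_l$ be the vector of exponents of $G_{1l},\dots,G_{nl}$ in $u$. Two
distinct members $(j,u)$ and $(j',u')$ of one class of $\mathcal P_l$ satisfy
$G_{jl}u=G_{j'l}u'$ and $j\ne j'$. So they have different values of $\chi_l$,
and the same value of $\chi_{l'}$ for every $l'\ne l$. In other words, $C_l$
determines $\chi_1,\dots,\chi_{l-1}$, and given $C_l$ the variable $\chi_l$ is
uniform on $|C_l|$ values. The chain rule for entropy gives
\[
\log_2N\ge\sum_{l=1}^kH(\chi_l\mid\chi_1,\dots,\chi_{l-1})
\ge\sum_{l=1}^kH(\chi_l\mid C_l)
=\frac1N\sum_{l=1}^k\sum_{C\in\mathcal P_l}|C|\log_2|C| .
\]
Since $t\log_2t\ge2(t-1)$ for every integer $t\ge1$, the lemma follows from
\eqref{eq:defect}.
\end{proof}

\subsection{Counting Supports}

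\begin{lemma}[Few Certificates]\label{lem:containers}
Let $W\in\R^{d\times r}$ be generic and let $\dim V\le m$. Put
$k=\lceil r/2\rceil$ and $b=\lfloor\lambda^2d/r\rfloor$. There is a family of at
most $\binom{k+b}{b}$ subsets of $[d]$, each of size $k$, such that every
$S\in\BB(V)$ contains a member of the family.
\end{lemma}
\begin{proof}
For $O\subseteq[d]$, let $\RR_O$ be the rational space of dependencies in $V^d$
that vanish on $O$. Given $S\in\BB(V)$, start with $I=O=\emptyset$ and repeat
the following step until $|I|=k$. Choose the smallest $j\notin I\cup O$ that
maximizes $\dim\pi_j(\RR_O)$. Add it to $I$ if $j\in S$, and to $O$ otherwise.
Since $O$ is disjoint from $S$, we always have $\RR_O\ne0$.

We claim that at every step such a $j$ exists and satisfies
\begin{equation}\label{eq:step}
\dim\pi_j(\RR_O)\ge\frac{r}{\lambda d}\dim\RR_O .
\end{equation}
Let $i=|I|<r/2$ and $J=[d]\setminus(I\cup O)$. Split off the first $i$ columns
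and write
\[
W_I=(A\ \ B),\qquad W_J=(C\ \ E).
\]
The square matrix $A$ is invertible because $W$ is generic. Every $a\in\RR_O$
satisfies
\[
a_I^T=-a_J^TCA^{-1}\qquad\text{and}\qquad a_J^T(E-CA^{-1}B)=0 .
\]
By the first identity, $a\mapsto a_J$ is injective on $\RR_O$, and in particular
$J\ne\emptyset$. The matrix $E-CA^{-1}B$ is generic, because the entries of $E$
are algebraically independent over $\Q(A,B,C)$. It has $r-i>r/2$ columns. Also
$N=\sum_{j\in J}\dim\pi_j(\RR_O)\le md=2^\lambda$.
Lemma~\ref{lem:expansion} now gives $N\lambda\ge r\dim\RR_O$, which implies
\eqref{eq:step}.

Adding $j$ to $O$ lowers $\dim\RR_O$ by exactly $\dim\pi_j(\RR_O)$. Initially the
dimension is at most $2^\lambda$. Hence
$1\le2^\lambda e^{-|O|r/(\lambda d)}$, and so $|O|\le b$ throughout. The final
set $I\subseteq S$ is determined by the sequence of answers to the questions
``is $j\in S$?''. This sequence has at most $b$ negative answers and ends at its
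$k$-th positive answer. There are $\binom{k+b}{b}$ such sequences.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

For each fixed $z\ne0$, the size of $S(z)$ over the random choice of $W$ is
binomial with parameters $d$ and $1/2$. Since $\gamma<1/2$, we have
$\E_W\Pr_z[|S(z)|\le r]=e^{-\Omega(d)}$. Markov's inequality and
Fact~\ref{fact:singular} give (a).

For (b), recall that the singular values of a $k_0\times r$ standard Gaussian
matrix lie within $\sqrt{k_0}+u$ of $\sqrt r$, except with probability
$2e^{-u^2/2}$ \cite{DS01}. Take $u=\sqrt r/20$ and
$k_0=\lfloor c_0d\rfloor\le r/400$, where $c_0=c_0(\gamma)>0$ is so small that
$\binom d{k_0}e^{-r/800}=e^{-\Omega(d)}$. Then with probability
$1-e^{-\Omega(d)}$, the matrix $W$ is generic and $W_TW_T^T$ has condition number
at most $2$ for every $T$ of size $k_0$. Fix such a $W$.

If $\sigma^2$ is the largest eigenvalue of $W_TW_T^T$, then the density of $W_Tz$
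is at most $2^{k_0/2}$ times that of $\mathcal N(0,\sigma^2I)$. Hence
$\Pr[T\subseteq S(z)]\le2^{-k_0/2}$. The same bound holds for larger sets $T$.
By Lemma~\ref{lem:containers}, every $V$ with $\dim V\le m$ satisfies
\[
\Pr[S(z)\in\BB(V)]\le\binom{k+b}{b}2^{-k_0/2}.
\]
The hypothesis gives $\lambda\le5c\sqrt d$, so $b=O(c^2d/\gamma)$. For small
enough $c$, the right side is at most $2^{-k_0/4}<2^{-cd}$.
Proposition~\ref{prop:reduction} completes the proof. \qed

\appendix

\section{The Complexity of a Network}

The size of a network is its number of real parameters. These are the weights,
the biases, and the breakpoints and coefficients of the activations. The last
layer is affine and is followed by a nondecreasing map into $[0,1]$.

\begin{lemma}\label{lem:networks}
The class of networks with $L$ hidden layers and size at most $s$, whose
activations have pieces of degree at most $\ell$, has complexity $(s+1,2L+2)$ if
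$\ell=1$, and $(s+1,4\ell^L)$ if $\ell\ge2$.
\end{lemma}
\begin{proof}
There are finitely many architectures. Fix one, and fix a piece of every
activation. Each pre-activation is then a polynomial with integer coefficients
in the parameters and the input. The degree $e_i$ at layer $i$ satisfies
$e_1\le2$ and $e_{i+1}\le\ell e_i+2$. So $e_{L+1}$ obeys the stated bound.

For all these choices, put into $\FF$ the differences between pre-activations
and breakpoints, and the difference between the affine output and one extra
parameter. The signs of the first kind determine the active pieces, layer by
layer. The signs of the second kind then determine $\1\{D>t\}$, because a
superlevel set of a nondecreasing map is empty, a half-line, or $\R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alpha}}

Let $\bar\Phi$ be the standard Gaussian tail. Choose $\tau>0$ and
$\beta\in(0,1/4)$ with
\[
\alpha<\bar\Phi(\tau)<\bar\Phi((1-\beta)\tau)<\alpha+\eps .
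\]
Put $r=\lfloor d/4\rfloor$, $k=\lceil r/2\rceil$, $t=\sqrt{2\ln d}$ and
$\rho=d^{-1/3}$. Choose unit vectors $g_1,\dots,g_d\in\R^{r-1}$ with pairwise
inner products at most $\rho$. Random unit vectors have this property with high
probability. Write $z=(z_0,z')$ and define $W$ by
\[
(Wz)_j=tz_0/\tau-\langle g_j,z'\rangle .
\]
We show that for large $d$,
\begin{gather}
\Pr[S(z)=[d]]>\alpha,\qquad \Pr[|S(z)|>r]>\tfrac12-\eps,\label{eq:mass}\\
\Pr[T\subseteq S(z),\ z_0\le(1-\beta)\tau]<e^{-d^\beta}
\quad\text{whenever }|T|=k.\label{eq:slepian}
\end{gather}

A union bound gives $\Pr[\max_j\langle g_j,z'\rangle\ge t]\le d\bar\Phi(t)=o(1)$.
So the orthant has mass at least $\bar\Phi(\tau)-o(1)$. For fixed $z_0>0$, the
expected fraction of coordinates outside $S(z)$ is $\bar\Phi(tz_0/\tau)=o(1)$.
Markov's inequality and dominated convergence give the second part of
\eqref{eq:mass}.

The event in \eqref{eq:slepian} implies
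$\max_{j\in T}\langle g_j,z'\rangle\le(1-\beta)t$. By Slepian's inequality
\cite{Sle62}, the probability of this does not decrease when all correlations
are raised to $\rho$. We may therefore use the variables
$\sqrt\rho\,h_0+\sqrt{1-\rho}\,h_j$, with $h_0$ and the $h_j$ independent
standard Gaussians. Splitting according to whether $\sqrt\rho\,h_0<-1$ bounds
the probability by
\[
e^{-1/(2\rho)}
+\exp\Big(-k\,\bar\Phi\Big(\frac{(1-\beta)t+1}{\sqrt{1-\rho}}\Big)\Big)
=e^{-d^{1/3}/2}+\exp\big(-d^{\,2\beta-\beta^2-o(1)}\big).
\]
This proves \eqref{eq:slepian}. These finitely many probabilities are continuous
at $W$, because its rows are nonzero. So we may replace $W$ by a nearby generic
$d\times r$ matrix and keep \eqref{eq:mass} and \eqref{eq:slepian}.

Take $c=\beta/3$. In Lemma~\ref{lem:containers} we have $b=O(d^{2\beta/3})$, so
the family has at most $(k+1)^b=e^{o(d^\beta)}$ members. Uniformly over $V$ with
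$\dim V\le m$,
\[
\Pr[S(z)\in\BB(V)]\le\bar\Phi((1-\beta)\tau)+o(1)<\alpha+\eps .
\]
By Proposition~\ref{prop:reduction}, $\DD$ is $(\alpha+\eps)$-blind at $W$. Shrink
the neighborhood so that the orthant has mass greater than $\alpha$ throughout
it, and fix an invertible $W_2$ in it. By Fact~\ref{fact:singular},
$\dtv(p(W),p(W_2))>1/2-\eps$.

Let $P$ project onto the orthogonal complement of the range of $W$. On the
positive orthant, $y^TPy$ is zero under $p(W)$ and almost surely positive under
$p(W_2)$. Let $D$ be the sigmoid of $K(u-y^TPy)$ on the orthant, and $1/2$
elsewhere. This is a Discriminator of the form used in \cite{KLT20}. As
$K\to\infty$ and then $u\downarrow0$, its advantage on $(W,W_2)$ tends to the
average of the two orthant masses. Fix $K$ and $u$ so that the advantage exceeds
$\alpha$.

Finally, let $W_1\to W$ through invertible matrices. Then
$\E_{p(W_1)}D\to\E_{p(W)}D$ by dominated convergence. Also $p(W_1)\to p(W)$
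weakly, and total variation is lower semicontinuous under weak convergence. So
both strict inequalities hold with $W_1$ in place of $W$ once $W_1$ is close
enough. \qed

\section{Proof of Theorem~\ref{thm:depth}}
\subsection{The Lower Bound}

A support of size $r+1$ carries only one dependency up to scale. This allows a
sharper count.

\begin{lemma}\label{lem:circuits}
If $W\in\R^{d\times r}$ is generic and $\dim V\le m$, then $\BB(V)$ contains at
most $m^2$ sets of size $r+1$.
\end{lemma}
\begin{proof}
Take leading terms in a free $\Q[W]$-module that contains $V$. Let
$S=\{j_0<\dots<j_r\}$ support a nonzero dependency $a\in V^d$. By Cramer's rule,
the entries $a_j$, $j\in S$, are proportional to the nonzero numbers
$\pm\det W_{S\setminus j}$. So
$a_{j_0}\det W_{S\setminus j_r}=\pm a_{j_r}\det W_{S\setminus j_0}$. In our order,
the leading monomial of a minor is its diagonal. By (L1),
\[
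\LT(a_{j_0})\prod_{l=1}^rW_{j_{l-1},l}=\LT(a_{j_r})\prod_{l=1}^rW_{j_l,l}.
\]
The two products have no variable in common. The pair
$(\LT(a_{j_0}),\LT(a_{j_r}))$ therefore determines both products, and hence $S$.
By (L2) there are at most $m^2$ such pairs.
\end{proof}

Write $d=2r+2$. Consider the matrix with rows $\pm e_1,\dots,\pm e_r$ and a
second copy of $\pm e_1$. Its support is uniform on $2^r$ sets of size $r+1$.
Choose a generic $W\in\R^{d\times r}$ so close to it that, for a common $z$, the
two supports differ with probability at most $2^{-r}$. Then
$\nu(W)\ge1-2^{-r}$.

If $\Delta\log_2(sd)\le d/40$, then $m^2\le2^{d/5}$. Lemma~\ref{lem:circuits}
gives
\[
\Pr[S(z)\in\BB(V)]\le(m^2+1)2^{-r}<2^{-d/5}
\]
for large $d$. Proposition~\ref{prop:reduction} proves (a).

\subsection{The Upper Bound}

Given $y$, let $B$ be the diagonal matrix of the bits $b_j=\1\{y_j>0\}$, and put
$M=\delta I+BWW^TB$. As $\delta\downarrow0$, the vector $\delta M^{-1}y$ tends to
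the component of $y$ orthogonal to the range of $BW$. Under $p(W)$ this
component is zero. Under $p(W')$ it is almost surely nonzero on each support $S$
with $\rank W_S<|S|$. The mass of these supports tends to $\nu(W)$ as $W'\to W$.
So for $W'$ close to $W$ we can choose $t>0$, and then $\delta>0$, such that the
test $\|\delta M^{-1}y\|_1>t$ has advantage at least $\nu(W)-\eps/2$. This test
is equivalent to
\begin{equation}\label{eq:test}
\delta\,\|\mathrm{adj}(M)\,y\|_1-t\det M>0 .
\end{equation}

It remains to compute the left side of \eqref{eq:test}. Outside an event whose
probability tends to zero as $K\to\infty$, two layers give
\[
b_j=\ReLU(Ky_j)-\ReLU(Ky_j-1),\qquad b_ib_j=\ReLU(b_i+b_j-1).
\]
The entries of $M$ are affine in the bits $b_ib_j$. By \cite{MV97}, the
determinant of a matrix of order at most $d$ is an entry of a product of $O(d)$
matrices of order $\poly(d)$, whose entries are affine in those of the given
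matrix. We apply this to $M$ and to its cofactors.

With square units, one layer multiplies matrices, since $4uv=(u+v)^2-(u-v)^2$.
A balanced tree of products gives depth $\log_2d+O(1)$.

With ReLU units only, start from a basis vector multiplied by $y_j$ or by $1$,
and apply the matrices one at a time. Each step only needs products of a real
number $u$ with a bit $b$. For $|u|\le K$ these are given by
\[
bu=\ReLU(u+K(2b-1))-Kb .
\]
For large $K$, all intermediate values lie in $[-K,K]$ except with arbitrarily
small probability. This gives depth $O(d)$.

In both cases, values are carried forward using $u=\ReLU(u)-\ReLU(-u)$, one more
layer forms the $\ell_1$ norm, and a steep sigmoid produces the output. The size
is $\poly(d)$ and does not depend on $W$, $W'$ or $\eps$. \qed

\section{Proof of Theorem~\ref{thm:poly}}
\subsection{The Generators}

Fix an odd $k\ge5$ with $2/k<\eps$. Let $\Gamma=A_k$ be the alternating group,
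acting on $\R^k$ by permutation matrices. A $2/k$ fraction of its elements are
$k$-cycles. Constants below may depend on $k$.

For large $n$, put $N=n^2|\Gamma|$ and $d=2kN$. Let $h_1,\dots,h_N$ consist of
$n^2$ sweeps through the elements of $\Gamma$, and group the indices into $n$
consecutive \emph{blocks} of $n$ sweeps each. Take independent standard
Gaussians $u_i\in\R$ and $v_i,\zeta_i^\pm\in\R^k$ for $i\in[N]$, and an
independent standard Gaussian $\xi$ on $\mathbf1^\perp\subset\R^k$. Set
$v_0=v_N$, $K=d^{a+3}$ and $M=d^{2a+5}$. For $b\in\{0,1\}$, define
\begin{align*}
x_i^+&=\phantom{-}Mu_i\mathbf1+K(v_i-h_iv_{i-1})+\zeta_i^++\1\{i=N\}\,b\,d\,\xi,\\
x_i^-&=-Mu_i\mathbf1+K(v_i-v_{i-1})+\zeta_i^-+\1\{i=N\}\,b\,d\,\xi .
\end{align*}
Let $W_b$ be the square root of the covariance of $x\in\R^d$. This covariance
lies between $I$ and $O(dM^2)I$, which gives the bound on the singular values.

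Define $\tilde y$ by keeping $x_i^+$ and zeroing $x_i^-$ when $u_i>0$, and doing
the reverse otherwise. In each coordinate, the term $\pm Mu_i$ determines the
sign except with probability $O(K/M)$. So $\tilde y=\ReLU(x)$ except with
probability $O(d^{-a-1})$. Put $P_i=h_i$ if $u_i>0$ and $P_i=I$ otherwise, and
let $P=P_N\cdots P_1$. The vectors kept in $\tilde y$ are
\[
w_i=M|u_i|\mathbf1+K(v_i-P_iv_{i-1})+\zeta_i+\1\{i=N\}\,b\,d\,\xi ,
\]
where $\zeta_i$ is the corresponding one of $\zeta_i^\pm$.

The product of the $P_i$ over one sweep takes each value in $\Gamma$ with
probability at least $2^{-|\Gamma|}$. Its law is thus a mixture in which the
uniform law has constant weight. Hence the $n$ block products are jointly
$e^{-\Omega(n)}$-close to independent uniform elements of $\Gamma$.

\begin{lemma}\label{lem:cycle}
Condition on $u$. The total variation distance between the laws of $\tilde y$
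for $b=0$ and $b=1$ is $O(d^{-a-1})$ if $P$ is a $k$-cycle. Otherwise it is
$1-o(1)$, and this is attained by a test that depends on $u$ only through its
signs.
\end{lemma}
\begin{proof}
If $P$ is a $k$-cycle, then $I-P$ is invertible on $\mathbf1^\perp$. Given $\xi$,
put
\[
t_0=t_N=(d/K)(I-P)^{-1}\xi,\qquad t_i=P_it_{i-1}\quad(0<i<N).
\]
Replacing each $v_i$ by $v_i+t_i$ adds $d\,\xi$ to $w_N$ and leaves the other
$w_i$ unchanged. Shifting a standard Gaussian by $t$ changes its law by at most
$\|t\|_2$ in total variation. Here $\E\|t\|_2=O(d^{3/2}/K)=O(d^{-a-1})$.

Otherwise $P$ has at least two cycles, so it fixes a unit vector
$f_0\perp\mathbf1$. Put $f_i=P_if_{i-1}$, so that $f_N=f_0$. In the sum
$\sum_i\langle f_i,w_i\rangle$, the terms in $u$ vanish and the terms in $v$
telescope. The sum is therefore a centered Gaussian with variance $N+bd^2$.
Comparing its absolute value with $d^{3/4}$ identifies $b$ with probability
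$1-o(1)$.
\end{proof}

The signs of $u$ can be read from the support of $\tilde y$. It follows that
$\dtv(p(W_0),p(W_1))\ge1-2/k-o(1)\ge1-\eps$ for large $n$.

\subsection{The Reduction}

For $g\in\Gamma$, define a law $q_{b,g}$ of $\tilde y$ as follows. Draw the block
products $g_1,\dots,g_n$ uniformly subject to $g_n\cdots g_1=g$. Draw the $u_i$
in each block from their conditional law given its product, and draw
$v,\zeta,\xi$ as before. By the estimates above, $p(W_b)$ is $o(d^{-a})$-close to
the average of $q_{b,g}$ over $g\in\Gamma$.

Suppose that networks $D$ of constant depth and polynomial size have advantage
at least $d^{-a}$ for all large $n$. By thresholding, we may assume that their
output is Boolean. Put $\mathrm{gap}(g)=\E_{q_{1,g}}D-\E_{q_{0,g}}D$. Then some
$g_*$ has $|\mathrm{gap}(g_*)|\ge d^{-a}/2$. By Lemma~\ref{lem:cycle}, a $k$-cycle
$g_\circ$ has $|\mathrm{gap}(g_\circ)|=o(d^{-a})$.

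Let $F$ be an $\NC$ function on $\ell$ bits. Barrington's theorem \cite{Bar89}
gives a sequence of $\poly(\ell)$ elements of $A_5\subseteq\Gamma$, each depending
on one input bit, whose product is a fixed $5$-cycle if $F=1$ and the identity
if $F=0$. The conjugates of this cycle generate the simple group $\Gamma$. So by
concatenating conjugated copies and appending constants, we obtain such a
sequence $g_1,\dots,g_n$, with $\ell\le n\le\poly(\ell)$, whose product is $g_*$
if $F=1$ and $g_\circ$ if $F=0$.

Following \cite{Kil88}, replace $g_i$ by $c_ig_ic_{i-1}^{-1}$, where $c_0=c_n=I$
and the other $c_i$ are independent and uniform. The new sequence is uniform
subject to its product. Draw all the randomness in advance: the $c_i$, the
variables $v,\zeta,\xi$, and, for each block and each element of $\Gamma$, values
of the $u_i$ conditioned on that product. For every input this yields a sample
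from $q_{b,g_*}$ or from $q_{b,g_\circ}$, according to the value of $F$. Once the
randomness is fixed, each coordinate of the sample depends on one input bit, so
it is an affine function of the input.

Estimate the gap from $O(\ell d^{2a})$ independent copies for each $b$. By
Hoeffding's inequality and a union bound over the $2^\ell$ inputs, we can fix the
randomness so that the estimate exceeds $d^{-a}/4$ in absolute value exactly when
$F=1$. Thus $F$ is computed by a piecewise quadratic network of constant depth
and polynomial size. Maass \cite{Maa97} proved that Boolean functions computed by
such networks, with arbitrary real weights, lie in nonuniform $\TC$. Hence
$\NC\subseteq\TC$, contrary to the assumption. \qed

\begin{remark}\label{rem:necessary}
If $\TC=\NC$, then the products $P_i\cdots P_1$ can be computed from the support
in constant depth and polynomial size. So can the vectors $f_i$, which range over
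a fixed finite set. One quadratic layer then evaluates the test in
Lemma~\ref{lem:cycle}, which has advantage $1-2/k-o(1)$. The conclusion of
Theorem~\ref{thm:poly} for these pairs is therefore equivalent to $\TC\ne\NC$.
\end{remark}

\end{document}
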